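# THE CIRCUIT COST OF CONDITIONING A WIDE NETWORK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A flat mixture of products needs exponentially many components to approximate the weight posterior of a wide shallow network. We ask whether this cost survives in probabilistic circuits, where mixtures can be nested and can share parts. We study fully connected networks of width $N$ and fixed depth, with a Gaussian prior, fixed data, a Lipschitz activation and a nonnegative smooth convex likelihood energy of at most quadratic growth. With one hidden layer, circuits of size $\Theta(N)$ reach any fixed KL tolerance. With two or more, we identify the best limiting KL of subexponential circuits. It is positive under an explicit nondegeneracy condition, and every smaller fixed tolerance requires size $e^{\Theta(N)}$, whatever the circuit's structure. The same floor holds for graphical models of treewidth $o(N)$. In deep networks, all these approximations retain an explicit part of the prior variance whenever their KL to the prior is $o(N)$: all of it for odd activations and more than half for ReLU. The cost comes from positivity. At every fixed depth, polynomially many translates of the prior reach any fixed tolerance if their mixture weights may be negative.

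## 1 INTRODUCTION

Variational inference for Bayesian neural networks needs weight distributions that are both tractable and dependent. Classical choices include mixtures of products (Jaakkola & Jordan, 1998) and graphical models of small treewidth (Saul & Jordan, 1996; Wiegerinck, 2000). Probabilistic circuits (Poon & Domingos, 2011; Choi et al., 2020) contain flat and hierarchical mixtures, hidden Markov models and discrete latent trees. They compute densities and marginals in time linear in their size, and have been used as variational families (Lowd & Domingos, 2010; Shih & Ermon, 2020).

For wide networks, optimal diagonal Gaussians can ignore the data (Coker et al., 2022), although depth makes them expressive in function space (Farquhar et al., 2020; Foong et al., 2020). The closest work is Anonymous (2027). For one hidden layer, it shows that flat mixtures of $e^{o(N)}$ products can learn the posterior mean but keep the prior fluctuations, and that approximating the posterior takes $e^{\Theta(N)}$ components. It leaves greater depth and growing datasets open. It also raises a more basic question. Flat mixtures are the weakest circuits, so is the exponential a cost of conditioning or only a cost of flatness?

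The answer changes at the second hidden layer.

**Table 1: Size needed for a small fixed posterior KL.** The assumptions are those of Section 2. Exponential lower bounds need a nondegenerate likelihood.

| Representation | One hidden layer | Two or more |
|---|---|---|
| Flat mixture of products | $e^{\Theta(N)}$ (Anonymous, 2027) | $e^{\Omega(N)}$ (Theorem 4) |
| Any probabilistic circuit | $\Theta(N)$ (Theorem 1) | $e^{\Theta(N)}$ (Theorem 4) |
| Signed mixture of products | $N^{O(1)}$ (Theorem 5) | $N^{O(1)}$ (Theorem 5) |

Consider ReLU regression on the two inputs $\pm1$. With one hidden layer, a linear-size circuit represents the posterior to any fixed accuracy. With two, the contrast $\{F_N(1)-F_N(-1)\}/\sqrt2$ has limiting prior variance $(\pi-1)/(4\pi)$, and the posterior reduces it below the noise variance. Every subexponential circuit that improves on the prior's evidence lower bound (ELBO) retains the whole prior variance in the limit, however small the fixed noise is.

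Earlier circuit lower bounds concern combinatorial distributions, for example at arbitrarily small error (Martens & Medabalimi, 2014) or for deterministic circuits (Leland & Choi, 2025). Like those proofs, ours first expands a circuit into products over large blocks. The main step adapts the entropy argument of Chakrabarti & Regev (2012) for the Gap-Hamming problem. They show that most projections of a large set in Gaussian space are nearly mixtures of translated normals. Here the circuit chooses the partition, and the projection directions are nonlinear features that depend on every block. We must also recover the surviving covariance exactly. A streaming construction then shows that the resulting floor is sharp.

## 2 NETWORKS, CIRCUITS AND GRAPHICAL MODELS

The network has $D$ hidden layers and weights $\theta=(W^1,\dots,W^D,a)$. Here $W^1\in\mathbb R^{N\times d}$, $W^\ell\in\mathbb R^{N\times N}$ for $\ell\ge2$, and $a\in\mathbb R^N$. Its output is defined by

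$$x^1(h)=\varphi(W^1h),\qquad x^\ell(h)=\varphi\big(N^{-1/2}W^\ell x^{\ell-1}(h)\big),\qquad F_N(h)=N^{-1/2}a^Tx^D(h).\tag{1}$$

We fix $D$, $d$ and a Lipschitz $\varphi$. A constant input coordinate supplies first-layer biases, and there are no others. The prior $U_N$ is standard Gaussian on all $n=O(N^2)$ weights.

We use the likelihood assumptions of Anonymous (2027). The inputs $H=(h_1,\dots,h_s)$ are fixed. The energy $V:\mathbb R^s\to[0,\infty)$ is convex and $C^1$, with $V(f)\le C(1+\|f\|^2)$. Gaussian regression has $V(f)=\frac12(f-y)^T\Sigma^{-1}(f-y)$ with $\Sigma\succ0$. Writing $V_N=V(F_N(H))$, the posterior and negative ELBO are

$$P_N=Z_N^{-1}e^{-V_N}U_N,\qquad G_N(Q)=D_{\rm KL}(Q\|U_N)+\mathbb E_QV_N=D_{\rm KL}(Q\|P_N)-\log Z_N.\tag{2}$$

A *circuit* is a finite rooted directed acyclic graph. Each node represents a probability law on a set of weights, called its scope.

- A leaf is an arbitrary law on one weight, or on any set of weights attached to one hidden neuron.
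- A product node multiplies children with disjoint scopes.
- A sum node takes a convex combination of children with the same scope.

The root has all weights in its scope, and *size* is the number of edges. Different branches may partition the weights differently, and everything may depend on the data. Our constructions need only scalar leaves.

A *Markov network of treewidth $t$* has a density that factorizes over the cliques of a graph of treewidth at most $t$ on the scalar weights. Its potentials are unrestricted. Let $\mathcal T_{N,t}$ contain all mixtures of at most $e^t$ laws, each of which is a circuit of size at most $e^t$ or a Markov network of treewidth $t$. Graphs may differ between components.

**Two parts of the prior.** Put $K_0(h,g)=h^Tg$. Let $u^\ell$ be a centered Gaussian process with kernel $K_{\ell-1}$, and define

$$K_\ell(h,g)=\mathbb E\,\varphi(u^\ell(h))\varphi(u^\ell(g)),\qquad \psi_\ell(h)=\mathbb E\,\varphi(u^\ell(h)).$$

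The prior output converges to a Gaussian process $\Gamma$ with kernel $K=K_D$ (Lee et al., 2018; Matthews et al., 2018). Hence $Z_N\to Z=\mathbb Ee^{-V(\Gamma_H)}$.

For $D\ge2$, write $u^D(h)=\psi_{D-1}(h)\xi+\tilde u(h)$. Here $\xi$ is standard normal and $\tilde u$ is an independent Gaussian process with kernel $K_{D-1}(h,g)-\psi_{D-1}(h)\psi_{D-1}(g)$. Set

$$\chi_h(\xi)=\mathbb E[\varphi(u^D(h))\mid\xi],\qquad K^\parallel(h,g)=\mathbb E\chi_h\chi_g,\qquad K^\perp=K-K^\parallel.\tag{3}$$

The corresponding split at finite width is

$$\xi_i=N^{-1/2}\sum_jW^D_{ij},\qquad M_N(h)=N^{-1/2}\sum_ia_i\chi_h(\xi_i),\qquad R_N=F_N-M_N.\tag{4}$$

Thus $M_N$ is a shallow network in the row sums of $W^D$, while $R_N$ involves the lower layers. Under the prior they converge to independent Gaussian processes $\Gamma^\parallel$ and $\Gamma^\perp$ with the kernels (3) (Appendix A).

For odd $\varphi$, $\chi_h=0$ and $K^\perp=K$. For ReLU, homogeneity and the arc-cosine formula at correlation $1/\pi$ give $K(h,h)=2^{-D}\|h\|^2$ and

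$$K^\parallel(h,g)=\kappa\,2^{-D}\|h\|\|g\|,\qquad \kappa=\frac{\sqrt{\pi^2-1}+\pi-\arccos(1/\pi)}{\pi^2}=.4937\ldots\tag{5}$$

In general, $K^\perp(h,h)>0$ whenever $\varphi$ is nonconstant and $h\ne0$. Indeed, each $\varphi(u^\ell(h))$ then has positive variance, and so does $\tilde u(h)$.

## 3 TWO REGIMES OF CIRCUIT SIZE

A shallow network is a sum of independent neurons. A binary tree can pass rounded partial sums to its root, using finer resolution only at the few high nodes.

**Theorem 1 (One hidden layer).** *Let $D=1$ and fix $\epsilon>0$. Under the assumptions of Section 2, the smallest circuit $Q$ with $D_{\rm KL}(Q\|P_N)\le\epsilon$ has size $\Theta(N)$.*

With a second layer, every top neuron depends on the same $N$ lower activations. No small circuit can track this dependence well enough to remove the fluctuation it creates.

For a finite query set $A$, let $\mathcal K_A$ be the set of laws of $(Y_1,Y_2+\Gamma_A^\perp)$, where $(Y_1,Y_2)$ is arbitrary and independent of $\Gamma^\perp_A$. Let $d_{\rm BL}$ be the distance defined by 1-Lipschitz tests bounded by one.

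**Theorem 2 (Persistent fluctuations).** *Let $D\ge2$. For each finite $A$ and $\eta>0$, there is $c>0$ such that, for all large $N$, every $Q\in\mathcal T_{N,cN}$ with $D_{\rm KL}(Q\|U_N)\le cN$ satisfies*

$$d_{\rm BL}\big(\mathcal L_Q(M_N(A),R_N(A)),\ \mathcal K_A\big)\le\eta.$$

This statement involves no likelihood. It allows an approximation to reshape $M_N$ and shift $R_N$, but the noise $\Gamma^\perp$ remains. Optimizing over those two freedoms gives

$$\Phi(m)=\min_{v\in\operatorname{range}K^\perp_{HH}}\Big\{\tfrac12v^T(K^\perp_{HH})^\dagger v+\mathbb EV(m+v+\Gamma^\perp_H)\Big\},\qquad J_C=-\log\mathbb Ee^{-\Phi(\Gamma_H^\parallel)}.\tag{6}$$

Here $\dagger$ denotes the pseudoinverse.

**Theorem 3 (The value of subexponential circuits).** *Let $D\ge2$, under the assumptions of Section 2.*

1. *If $t_N=o(N)$ and $Q_N\in\mathcal T_{N,t_N}$, then $\liminf_NG_N(Q_N)\ge J_C$.*
2. *There are circuits $Q_N$ of size $e^{o(N)}$ with $G_N(Q_N)\to J_C$.*
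3. *All sequences in part 1 with $G_N(Q_N)\to J_C$ have the same weak output limit on each finite $A$. In Gaussian regression, this limit has the posterior mean $K_{AH}(K_{HH}+\Sigma)^{-1}y$.*

**How a small circuit learns the mean.** Our circuit is a hidden Markov model whose state holds sparse, unbiased random sketches of the activations. It sees the output through Gaussian noise of very large variance. Such noise erases a narrow likelihood, but only multiplies an exponential function by a constant. Exponential tilts, and hence mean shifts, therefore survive.

The remaining posterior KL is $\Delta=J_C+\log Z$.

**Theorem 4 (Circuit size for posterior approximation).** *Let $D\ge2$, under the assumptions of Section 2, and let $V$ be nonconstant on $\operatorname{range}K^\perp_{HH}$. Then $\Delta>0$. The least size $S_{\min}(N,\epsilon)$ of a circuit with $D_{\rm KL}(Q\|P_N)\le\epsilon$ satisfies, for fixed $\epsilon$,*

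$$\log S_{\min}=\Theta(N)\quad\text{if }0<\epsilon<\Delta,\qquad\qquad\log S_{\min}=o(N)\quad\text{if }\epsilon>\Delta.$$

*For every sufficiently small fixed total-variation tolerance, the least log size is also $\Theta(N)$.*

By the last assertion, changing the objective to forward KL or Hellinger distance does not remove the cost. In Gaussian regression,

$$\Delta=\tfrac12\big\{\operatorname{tr}(\Sigma^{-1}K^\perp_{HH})-\log\det(I+\Sigma^{-1}K^\perp_{HH})\big\}.\tag{7}$$

If $\varphi$ is nonconstant and some input is nonzero, this is positive and diverges as the noise vanishes.

## 4 SIGNED MIXTURES

A *signed mixture* is a probability law $\sum_j\pi_jQ_j$ with real coefficients $\pi_j$. If its components are products, its density and marginals remain explicit finite sums.

**Theorem 5 (Polynomial size with negative weights).** *Let $D\ge1$ and fix $\epsilon>0$. Under the assumptions of Section 2, there is $C_\epsilon<\infty$ such that, for all large $N$, some probability law*

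$$Q=\sum_{j\le N^{C_\epsilon}}\pi_j\,\mathcal N(\mu_j,I_n),\qquad\pi_j\in\mathbb R,$$

*satisfies $D_{\rm KL}(Q\|P_N)\le\epsilon$.*

The square root of the likelihood has bounded Dirichlet energy, so a polynomial of bounded degree approximates it. Squaring gives a nonnegative density. Squared Hermite expansions go back to Gallant & Nychka (1987) and are used for variational inference by Cai et al. (2024). Loconte et al. (2024) show that subtraction can save exponentially over structured positive circuits in exact representation. Theorems 4 and 5 show that deep network posteriors exhibit such a saving at fixed error, against all positive circuits.

## 5 PREDICTIVE CONSEQUENCES

Theorem 2 permits prior KL of order $o(N)$, so it also applies when the dataset grows.

**Corollary 6 (A variance floor for growing data).** *Let $D\ge2$, $t_N=o(N)$, $Q_N\in\mathcal T_{N,t_N}$ and $D_{\rm KL}(Q_N\|U_N)=o(N)$. For every fixed finite $A$ and vector $u$,*

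$$\liminf_N\operatorname{Var}_{Q_N}\big(u^TF_N(A)\big)\ge u^TK^\perp_{AA}u.$$

*The KL condition holds whenever $Q_N$ has ELBO at least that of the prior, for a dataset of $o(N)$ uniformly bounded inputs whose individual energies lie between $0$ and $C(1+f^2)$.*

For tanh, these approximations keep the entire prior variance at every input, even one observed $\sqrt N$ times. For ReLU, (5) shows that they keep at least 50.6% of it. They also keep all the prior variance of $F_N(h)-F_N(g)$ when $\|h\|=\|g\|$.

## 6 CONCLUSION

Nesting removes the exponential cost of conditioning a shallow network. A second hidden layer restores it for every positive circuit, and signed weights remove it again. These results concern representations in the original weight coordinates. They do not bound sampling time, and they do not cover densely conditioned families such as those of Ober & Aitchison (2021) and Hron et al. (2022). Useful finite-width constants, and the least subexponential size that attains $J_C$, remain open.

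## SUPPORTING MATERIAL

| Result | Proof |
|---|---|
| Theorem 2 and Corollary 6 | Appendices A–B |
| Theorems 3 and 4 | Appendices C–D |
| Theorem 1 | Appendix E |
| Theorem 5 | Appendix F |

We use three standard facts about the standard Gaussian measure $\gamma$ in any dimension.

- **Poincaré:** $\operatorname{Var}_\gamma f\le\mathbb E_\gamma\|\nabla f\|^2$ for locally Lipschitz $f$.
- **Transport** (Talagrand, 1996): $W_2^2(\mu,\gamma)\le2D_{\rm KL}(\mu\|\gamma)$.
- **Hypercontractivity** (Nelson, 1973): the Ornstein–Uhlenbeck semigroup satisfies $\|O_tf\|_{1+e^{2t}}\le\|f\|_2$.

Constants $C$ depend only on the model and the query set.

## A PRIOR ESTIMATES

**Lemma 7 (Gram recursion).** *Let $Y\in\mathbb R^{N\times p}$ be independent of a standard Gaussian $W\in\mathbb R^{N\times N}$. Suppose $Y^TY/N$ converges to a constant $C_0$ in every $L^q$, $q<\infty$. Let $Y'$ have rows $f(u_i,\zeta_i)$, where $u_i$ is row $i$ of $N^{-1/2}WY$ and the $\zeta_i$ are fresh iid variables. Suppose $\|f(u,\zeta)\|$ is bounded by a polynomial in $\|u\|$, and $\mathbb E_\zeta ff^T$ is continuous in $u$. Then $Y'^TY'/N\to\mathbb Eff^T$ in every $L^q$, with $u\sim\mathcal N(0,C_0)$.*

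*Proof.* Given $Y$, the rows are iid and $u_i\sim\mathcal N(0,Y^TY/N)$. The conditional mean of $Y'^TY'/N$ is continuous in $Y^TY/N$. Its conditional variance is at most $1/N$ times a polynomial in the norm of that matrix. This gives convergence in probability, and Jensen's inequality bounds all moments. □

The iid rows of the first layer start the recursion. Since $a$ is independent of the features, $F_N(A)\Rightarrow\Gamma_A$ with all moments bounded.

Now let $D\ge2$ and $r=|A|$. Let $X\in\mathbb R^{N\times r}$ have columns $x^D(h)$. Put $X^\parallel_{ih}=\chi_h(\xi_i)$, $X^\perp=X-X^\parallel$ and $\Psi=[X^\parallel,X^\perp]$. Then $(M_N(A),R_N(A))=N^{-1/2}\Psi^Ta$. Applying Lemma 7 with an extra all-ones column gives

$$\Psi^T\Psi/N\to\operatorname{diag}(K^\parallel_{AA},K^\perp_{AA}).\tag{8}$$

Next let $X'^\perp$ use the same $W^D$ and an independent copy of the lower layers. Lemma 7 shows that the normalized inner product of the $h$-columns of $X^\perp$ and $X'^\perp$ tends to

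$$\mathbb E\big[\{\varphi(\psi_{D-1}(h)\xi+\tilde u(h))-\chi_h(\xi)\}\{\varphi(\psi_{D-1}(h)\xi+\tilde u'(h))-\chi_h(\xi)\}\big]=0,$$

where $\tilde u'$ is an independent copy of $\tilde u$. Rows are exchangeable, so for each row $i$,

$$\mathbb E\big\|\mathbb E[X_i\mid W^D]-X_i^\parallel\big\|^2\to0.\tag{9}$$

Put $\beta(\theta)=1+\max_\ell N^{-1/2}\|W^\ell\|_{\rm op}$, which has bounded prior moments. Induction in (1) gives $\|x^\ell(h)\|\le C\beta^\ell\sqrt N$. A second induction, together with the Lipschitz property of $\chi_h$, gives

$$\|\Psi(\theta)-\Psi(\theta')\|_F\le C\{\beta(\theta)+\beta(\theta')\}^D\Big(\sum_\ell\|W^\ell-W'^\ell\|_F^2\Big)^{1/2}.\tag{10}$$

The same bound holds for $X$, including when $D=1$. Hence the Jacobian $J_h$ of $x^D(h)$ with respect to the hidden weights satisfies $\|J_h\|_{\rm op}\le C\beta^D$ almost everywhere.

Define a probability measure $\omega$ on the set of scalar weights, called the *load*. It spreads mass $1/(D-1)$ uniformly over each of $W^1,\dots,W^{D-1}$, and gives no mass to $W^D$ or $a$. One weight has load at most $1/N$, and a circuit leaf has load at most $2/N$.

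The next lemma says that weights of small load cannot locate the residual features in a low-dimensional subspace. A subscript $I$ selects rows.

**Lemma 8 (Residual features avoid small subspaces).** *Let the hidden weights have their prior law. Let $B$ be a set of hidden weights containing $W^D$, and let $I\subseteq[N]$. Let $\Pi$ be a random orthogonal projection on $\mathbb R^I$ of rank at most $p$, with $(\Pi,\theta_B)$ independent of the other hidden weights. Then*

$$\mathbb E\|\Pi X_I^\perp\|_F^2\le Cp+|I|\{C\omega(B)+o(1)\},$$

*where $o(1)$ does not depend on $B$, $I$ or $\Pi$.*

*Proof.* Put $Y=\mathbb E[X\mid\theta_B]$. Poincaré's inequality, conditionally on $(\Pi,\theta_B)$, gives

$$\mathbb E\|\Pi(X-Y)_I\|_F^2\le\sum_h\mathbb E\|\Pi(J_h)_I\|_F^2\le p\sum_h\mathbb E\|J_h\|_{\rm op}^2\le Cp.$$

For a weight $e$ below layer $D$, consider $\mathbb E\|\partial_eX_i\|^2$. Permuting neurons shows that it does not depend on $i$. It is also constant as $e$ ranges over one matrix $W^\ell$ with $2\le\ell<D$, or over one column of $W^1$. Its sum over $e$ and $i$ is at most $\sum_h\mathbb E\|J_h\|_F^2\le CN$. Thus $\mathbb E\|\partial_eX_i\|^2\le C\omega(e)$. Poincaré's inequality conditionally on $W^D$, followed by Jensen's inequality, gives

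$$\mathbb E\|Y_i-\mathbb E[X_i\mid W^D]\|^2\le\sum_{e\in B\setminus W^D}\mathbb E\|\partial_eX_i\|^2\le C\omega(B).$$

Combine the two bounds with (9). □

Finally, for $f\ge0$, the law $fU_N/\mathbb Ef$ has objective

$$\mathcal J(f,V_N)=\frac{\mathbb E[f\log f+fV_N]}{\mathbb Ef}-\log\mathbb Ef.$$

**Lemma 9 (Continuity of the objective).** *Suppose $(f_j,v_j)\Rightarrow(f,v)$ with $f_j\ge0$ and $\mathbb Ef>0$. If $f_j$ is bounded in $L^{1+\alpha}$ for some $\alpha>0$ and $v_j$ is bounded in every $L^q$, then $\mathcal J(f_j,v_j)\to\mathcal J(f,v)$.*

*Proof.* The variables $f_j$ and $f_j\log f_j$ are uniformly integrable. So is $f_jv_j$, by Hölder's inequality. □

## B CONVOLUTION CLOSURE FOR CIRCUITS

### B.1 Splitting into blocks of small load

For $0<\delta<1$, call a law *$\delta$-split* if the weights have a partition $B_0,\dots,B_m$ such that:

- $m\le3/\delta$, $|B_0|\le\delta N$ and $\omega(B_k)\le\delta$ for $k\ge1$;
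- $\theta_{B_1},\dots,\theta_{B_m}$ are independent given $\theta_{B_0}$.

The size bound implies $\omega(B_0)\le\delta$ as well.

**Lemma 10 (Splitting).** *Let $N\ge4/\delta$. A circuit of size $S$ is a mixture of at most $(2S+2)^{2/\delta}$ $\delta$-split laws with $B_0=\emptyset$. A Markov network of treewidth $t\le\delta^2N-1$ is $\delta$-split.*

*Proof.* Make product nodes binary, leaving at most $2S+1$ nodes. To sample from the circuit, start at the root and follow one random child of each sum node and all children of each product node. Then sample the leaves of the resulting tree independently. No node occurs twice in this tree, and the tree's probability is the product of its selected edge weights.

Mark nodes from the leaves upward. The residual load of a node is the load of the leaves below it that are not below an already marked node. Mark the node when this exceeds $\delta/2$. Leaves are never marked. A marked node has residual load at most $\delta$, since it has at most two children. There are fewer than $2/\delta$ marks, so the marked set $\mathcal V$ has at most $(2S+2)^{2/\delta}$ possible values.

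Cutting at the marks divides the tree into fragments. Scopes of marked nodes are disjoint or strictly nested. Therefore $\mathcal V$ determines each fragment's top node, its marked terminal nodes and its set of weights.

By upward induction, a tree containing $\mathcal V$ has marked set exactly $\mathcal V$ if and only if the marking rule holds within each fragment. The trees with marked set $\mathcal V$ thus form a Cartesian product of sets of fragments. Their probabilities also factorize over fragments. Given $\mathcal V$, the fragments and their weights are therefore independent. These are the required blocks.

For a Markov network we use the usual separator argument (Robertson & Seymour, 1986). Root a tree decomposition and choose a lowest bag whose subtree has remaining load above $\delta$. Add that bag to $B_0$, remove the subtree's vertices and repeat. There are fewer than $1/\delta$ steps, so $|B_0|\le(t+1)/\delta\le\delta N$. The components outside $B_0$ have load at most $\delta$ and are independent given $\theta_{B_0}$. Merging pairs of load at most $\delta/2$ leaves at most $2/\delta+1$ blocks. □

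### B.2 Closure for one split law

**Proposition 11.** *For every $\eta>0$ there is $\delta>0$ such that, for all large $N$, each $\delta$-split $Q$ with $D_{\rm KL}(Q\|U_N)\le\delta^3N$ satisfies $d_{\rm BL}(\mathcal L_Q(M_N(A),R_N(A)),\mathcal K_A)\le\eta$.*

*Proof.* Let $I_k$ index the readout weights in $B_k$. Put $b_0=\theta_{B_0}$, and let $b_k$ be the hidden weights in $B_k$ for $k\ge1$. Then $b=(b_0,\dots,b_m)$ determines $\Psi$. Given $b$, the vectors $a_{I_1},\dots,a_{I_m}$ are independent, and the law $\mu_k$ of $a_{I_k}$ depends only on $(b_0,b_k)$. The chain rule gives

$$\sum_{k\ge1}\mathbb ED_{\rm KL}(\mu_k\|\gamma)\le\delta^3N.$$

**Step 1: a fresh readout direction is nearly Gaussian.** For a subspace $E\subseteq\mathbb R^{I_k}$, let $\mathcal D_k(E)$ be the KL of the projection of $\mu_k$ onto $E$ relative to the standard Gaussian on $E$. If $E\subseteq E'$, then $\mathcal D_k(E')-\mathcal D_k(E)$ is the conditional KL of the component in $E'\ominus E$, given the component in $E$.

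Put $T=\lceil\delta^2N\rceil$. For each $k$, draw $T$ independent copies of $b$ from $Q(\cdot\mid b_0,b_k)$, using fresh randomness. Let $E_{k,j}$ be spanned by the columns of $\Psi_{I_k}$ at the first $j$ copies. Draw $\sigma_k$ independently and uniformly from $\{1,\dots,T\}$, and set

$$E_k=E_{k,\sigma_k-1},\qquad E_k'=E_k+\operatorname{col}\Psi_{I_k}(b).$$

Given $(b_0,b_k)$, the actual $b$ is one more independent copy. Hence $(\mu_k,E_k,E_k')$ has the law of $(\mu_k,E_{k,\sigma_k-1},E_{k,\sigma_k})$. The average over $\sigma_k$ telescopes:

$$\sum_k\mathbb E\{\mathcal D_k(E_k')-\mathcal D_k(E_k)\}=\frac1T\sum_k\mathbb E\mathcal D_k(E_{k,T})\le\delta.\tag{11}$$

Let $\Pi_k$ project onto $E_k$, and write

$$N^{-1/2}\Psi^Ta=Y+N^{-1/2}\sum_{k\ge1}\Psi_{I_k}^T(I-\Pi_k)a_{I_k}.$$

Condition on $b$, all the $\Pi_k$ and all the $\Pi_ka_{I_k}$. This fixes $Y$ and leaves the summands independent. The $k$th summand depends only on the component of $a_{I_k}$ in $E_k'\ominus E_k$. By (11) and Pinsker's inequality, the output law is within total variation $\sqrt{\delta/2}$ of the mixture $\mathbb E\,\mathcal N(Y,\widehat C)$, where

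$$\widehat C=\frac1N\sum_{k\ge1}\Psi_{I_k}^T(I-\Pi_k)\Psi_{I_k}.\tag{12}$$

**Step 2: the fresh directions carry all of $K^\perp$.** Couple $b_0$ optimally to a standard Gaussian $b_0'$. Given $b_0$, couple each $b_k$ optimally to a standard Gaussian $b_k'$. Choose the couplings measurably and realize them with fresh randomness. The transport inequality and the chain rule give

$$\mathbb E\|b-b'\|^2\le2\delta^3N.\tag{13}$$

Given $(b_0,b_0')$, the triples $(b_k,b_k',\Pi_k)$ are independent over $k$, and each $b_k'$ is standard Gaussian. Thus $b'$ has the prior law. Moreover, $(\Pi_k,b_0',b_k')$ is independent of $(b_l')_{l\ne0,k}$.

Let $\Pi_k^+$ project onto $E_k+\operatorname{col}X_{I_k}^\parallel(b')$. Its rank is at most $2rT$, and it is determined by $\Pi_k$ and the matrix $W^D$ of $b'$. Apply Lemma 8 to $b'$, taking $B$ to consist of $W^D$ and the hidden weights of $B_0\cup B_k$. Since $\omega(B)\le2\delta$ and $|I_0|\le\delta N$,

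$$\mathbb E\|X^\perp_{I_0}(b')\|_F^2+\sum_{k\ge1}\mathbb E\|\Pi_k^+X^\perp_{I_k}(b')\|_F^2\le CmT+N\{C\delta+o(1)\}\le N\{C\delta+o(1)\}.\tag{14}$$

Let $\Xi$ have rows $(I-\Pi_k^+)\Psi_{I_k}(b)$ on $I_k$ for $k\ge1$, and zero rows on $I_0$. Since $\Pi_k\preceq\Pi_k^+$, we have $\widehat C\succeq\Xi^T\Xi/N$. The projection $I-\Pi_k^+$ annihilates $X^\parallel_{I_k}(b')$, so

$$\big\|\Xi-[0,X^\perp(b')]\big\|_F\le\|\Psi(b)-\Psi(b')\|_F+\Big(\|X^\perp_{I_0}(b')\|_F^2+\sum_k\|\Pi_k^+X^\perp_{I_k}(b')\|_F^2\Big)^{1/2}.$$

Use (10), (13), (14) and $\beta(b)\le\beta(b')+N^{-1/2}\|b-b'\|$. After division by $\sqrt N$, the right side tends to zero in probability as $N\to\infty$ and then $\delta\to0$, uniformly in $Q$.

Put $C_*=\operatorname{diag}(0,K^\perp_{AA})$ and fix $\alpha>0$. By (8), for small $\delta$ and large $N$,

$$\Pr(\widehat C+\alpha I\succeq C_*)\ge1-\alpha.$$

**Step 3: extracting the convolution.** Replacing $\widehat C$ by $\widehat C+\alpha I$ changes the Gaussian mixture by at most $\sqrt{2r\alpha}$ in $d_{\rm BL}$. On the event above,

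$$\mathcal N(Y,\widehat C+\alpha I)=\mathcal N(0,C_*)*\mathcal N(Y,\widehat C+\alpha I-C_*)\in\mathcal K_A.$$

The class $\mathcal K_A$ is convex. The total distance to it is therefore at most $\sqrt{2\delta}+\sqrt{2r\alpha}+2\alpha$. Choose $\alpha$ and then $\delta$. □

### B.3 Proofs of Theorem 2 and Corollary 6

Take $\delta$ from Proposition 11 at accuracy $\eta/2$, and let $c\le\delta^2/2$. For large $N$, Lemma 10 writes $Q\in\mathcal T_{N,cN}$ as $\sum_{j\le L}\pi_jQ_j$, with $\delta$-split components and $\log L\le C(cN+1)/\delta$. The mixture chain rule gives

$$\sum_j\pi_jD_{\rm KL}(Q_j\|U_N)\le D_{\rm KL}(Q\|U_N)+\log L.$$

Components with KL above $\delta^3N$ thus have mass at most $Cc/\delta^4+o(1)$. For small $c$ this is below $\eta/4$. Convexity of $\mathcal K_A$ proves Theorem 2.

For Corollary 6, assume the variance is finite and let $\mu_N$ be the mean of $u^TF_N(A)$. For fixed $B$, the test $\min\{(u^T(M_N+R_N)-\mu_N)^2,B\}$ is bounded and Lipschitz, uniformly in $\mu_N$. Under any law in $\mathcal K_A$, its expectation is at least $\mathbb E\min\{(u^T\Gamma^\perp_A)^2,B\}$. This holds because shifting a centered normal stochastically increases its absolute value. Apply Theorem 2 and let $B\to\infty$.

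Finally, an ELBO at least that of the prior bounds $D_{\rm KL}(Q_N\|U_N)$ by the prior expected energy. For the stated datasets this is $o(N)$. □

## C CIRCUITS FROM STREAMING ESTIMATES

A *machine* reads the scalar weights once in a fixed order. It updates one of at most $B$ states using the current weight, its position and fresh randomness. For a nonnegative function $g$ of the final state, put $f(\theta)=\mathbb E[g\mid\theta]$.

If $\mathbb Ef>0$, the law $fU_N/\mathbb Ef$ is a circuit of size at most $3nB^2$. Indeed, under the prior the states form a Markov chain. Given its path, the weights are independent, and each weight's law depends only on its own transition. Reweighting by $g$ changes only the transition probabilities. It then suffices to use one sum node for each position and state, and one product node for each transition.

In Appendices C and D, all outputs and kernels are evaluated on $H$ unless stated otherwise. Put

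$$c(\rho)=\rho\log(1+1/\rho)+\log(1+2\rho),$$

which tends to zero as $\rho\to0$.

**Lemma 12 (A noisy streaming output).** *Let $D\ge2$ and $\eta>0$. There are functions $\widetilde F_N(\theta)$ such that, under the prior, $(M_N,F_N,\widetilde F_N)$ converges to a centered Gaussian $(\Gamma^\parallel,\Gamma,\widetilde\Gamma)$ with $\mathbb E\|\widetilde\Gamma-\Gamma\|^2\le\eta^2$.*

*For each $\rho>0$ there are a matrix $\Lambda_\rho\succeq0$ and a machine with $\exp\{C_\eta c(\rho)N+O(\log N)\}$ states whose output $(\widehat M,\widehat F)$ has the following property. For every bounded continuous $g$,*

$$\mathbb E[g(\widehat M,\widehat F)\mid\theta]-\bar g(M_N,\widetilde F_N)\to0\quad\text{in }L^2(U_N),\tag{15}$$

*where $\bar g(m,f)=\mathbb Eg(m,f+E)$ and $E\sim\mathcal N(0,\Lambda_\rho)$. Moreover, $\Lambda_\rho\to0$ as $\rho\to\infty$.*

The proof combines coarse unbiased rounding (Alistarh et al., 2017) with products of independent estimates of a linear form (Kar & Karnick, 2012).

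*Proof.* **A polynomial network.** For each $h\in H$, define $y^\ell(h)$ as in (1), with a polynomial $p_{\ell,h}$ in place of $\varphi$. By Lemma 7, the limits $e_\ell^2=\lim\|y^\ell(h)-x^\ell(h)\|^2/N$ exist and satisfy

$$e_\ell\le\operatorname{Lip}(\varphi)\,e_{\ell-1}+\|p_{\ell,h}-\varphi\|_{L^2(\mathcal N(0,\sigma_\ell^2))},\qquad e_0=0.$$

Here $\sigma_\ell^2$ is the limiting preactivation variance of the polynomial network, which depends only on earlier layers. Polynomials are dense in Gaussian $L^2$, so we can choose them successively to obtain $\sum_he_D^2\le\eta^2$. Put $\widetilde F_N(h)=N^{-1/2}a^Ty^D(h)$, and let $k$ bound the degrees.

**Unbiased estimates.** Rounding to the grid $\tau\mathbb Z$ replaces $z$ by $\tau\lfloor z/\tau+\zeta\rfloor$, with a fresh uniform $\zeta\in[0,1]$. The result has mean $z$ and mean absolute value $|z|$. Its variance is continuous in $z$ and at most $\tau^2/4$.

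For each input, define random estimates recursively, starting with $\hat y^1=y^1$. To form $\hat y^\ell$, take $k$ copies of $\hat y^{\ell-1}$ that are independent given $\theta$. Round their coordinates to $\tau_{\ell-1}\mathbb Z$ and multiply each vector by $N^{-1/2}W^\ell$, obtaining $u^{(1)},\dots,u^{(k)}$. If $p_{\ell,h}(u)=\sum_jc_ju^j$, set

$$\hat y_i^\ell=\sum_{j=0}^kc_j\,u_i^{(1)}\cdots u_i^{(j)}.$$

Induction gives $\mathbb E[\hat y^\ell\mid\theta]=y^\ell$. Put $\widehat M=M_N$ and $\widehat F(h)=N^{-1/2}a^T\hat y^D(h)$.

By Lemma 7, $\nu_\ell=\max_h\lim N^{-1/2}\|\hat y^\ell(h)\|$ is a constant that depends only on the earlier grids. Choose successively $\tau_\ell=(\nu_\ell+1)/\rho$.

**The limit.** Run the construction twice on the same weights. Lemma 7 gives constant limits for all normalized inner products among the columns of $X^\parallel$, $X$, $y^D$, $\hat y^D$ and $\hat y'^D$. Each constant is also the limit of the corresponding expectation. By unbiasedness, $\hat y^D-y^D$ is therefore asymptotically orthogonal to $X^\parallel$, $X$, $y^D$ and $\hat y'^D-y^D$. Let $\Lambda_\rho$ be its limiting Gram matrix. Since $a$ is an independent Gaussian,

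$$(M_N,F_N,\widetilde F_N,\widehat F,\widehat F')\Rightarrow(\Gamma^\parallel,\Gamma,\widetilde\Gamma,\widetilde\Gamma+E,\widetilde\Gamma+E'),$$

where $E,E'$ are iid $\mathcal N(0,\Lambda_\rho)$ and independent of the rest. The squared norm in (15) equals

$$\mathbb E\big[\{g(M_N,\widehat F)-\bar g(M_N,\widetilde F_N)\}\{g(M_N,\widehat F')-\bar g(M_N,\widetilde F_N)\}\big],$$

which consequently tends to zero.

As $\rho\to\infty$, induction over layers shows that $\nu_\ell$ stays bounded and $\tau_\ell\to0$. The limiting Gram matrices then approach those obtained without rounding. Without rounding, $\hat y^D=y^D$. Hence $\Lambda_\rho\to0$.

**The number of states.** Read $W^1,\dots,W^{D-1}$ row by row. Then read each row of $W^D$ followed by its readout weight. The machine stores at most $C_\eta$ rounded vectors and a bounded number of running sums.

A rounded copy of $\hat y^\ell$ has the form $\tau_\ell z$ with $z\in\mathbb Z^N$. Given $\hat y^\ell$, the variable $\tau_\ell\|z\|_1/N$ has mean at most $N^{-1/2}\|\hat y^\ell\|$ and variance $O(1/N)$. Thus $\|z\|_1\le\rho N$ with probability tending to one. The machine aborts with output zero if this bound is exceeded. With $q=\rho/(1+\rho)$, the number of admissible $z$ is at most

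$$q^{-\rho N}\sum_{z\in\mathbb Z^N}q^{\|z\|_1}=q^{-\rho N}\Big(\frac{1+q}{1-q}\Big)^N=e^{c(\rho)N}.$$

Abort also if a weight exceeds $N$ in absolute value, and keep weights and running sums on a grid $N^{-p}\mathbb Z$. All these scalars are polynomially bounded, so they multiply the state count by $N^{O(1)}$. Given the same stored vectors, each computed scalar has a polynomially bounded Lipschitz constant. A large fixed $p$ therefore makes its error at most $N^{-2}$.

With shared uniform variables, each of the $O(N)$ random roundings differs from its exact counterpart with probability $O(N^{-2})$. The finite machine's output thus differs from the exact one by $o(1)$ in probability, which preserves (15). □

## D THE LIMITING VALUE AND THE CIRCUIT SIZE

### D.1 The lower bound and its equality case

The class $\mathcal K_H$ is weakly closed, since tightness of the convolutions implies tightness of the shifts.

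Let $Q_N\in\mathcal T_{N,t_N}$ with $t_N=o(N)$, and pass to a subsequence along which $G_N(Q_N)$ has a finite limit. Since $V\ge0$, the prior KL is bounded. The inequality

$$Q_N(E)\log\{1/U_N(E)\}\le D_{\rm KL}(Q_N\|U_N)+\log2$$

makes the laws of $(M_N,R_N)$ tight. Let $\nu$ be a weak limit, and let $\gamma_H$ be the law of $(\Gamma^\parallel,\Gamma^\perp)$. Theorem 2 gives $\nu\in\mathcal K_H$. Data processing and lower semicontinuity give

$$\lim G_N(Q_N)\ge D_{\rm KL}(\nu\|\gamma_H)+\mathbb E_\nu V(M+R).$$

Given $M=m$, the variable $R$ is $\Gamma^\perp$ plus an independent shift. Finite conditional KL gives it a mean $v\in\operatorname{range}K^\perp$. That KL is at least $\frac12v^T(K^\perp)^\dagger v$, with equality only for $\mathcal N(v,K^\perp)$. Jensen's inequality bounds the conditional energy below by $\mathbb EV(m+v+\Gamma^\perp)$. The chain rule and the Gibbs variational formula now give, for every $\nu\in\mathcal K_H$,

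$$D_{\rm KL}(\nu\|\gamma_H)+\mathbb E_\nu V\ge D_{\rm KL}\big(\nu_M\|\mathcal N(0,K^\parallel)\big)+\mathbb E_\nu\Phi(M)\ge J_C.\tag{16}$$

This proves Theorem 3(1).

Let $v(m)$ be the unique minimizer in (6), and put $q=e^{J_C-\Phi}$. Equality in (16) forces $M$ to have density $q$ relative to $\mathcal N(0,K^\parallel)$, and forces $R\mid M\sim\mathcal N(v(M),K^\perp)$. On a larger query set, equality in the chain rule forces the other coordinates to have their prior conditional law. The limit is therefore unique.

In Gaussian regression, $v(m)=K^\perp(K^\perp+\Sigma)^{-1}(y-m)$ and

$$\Phi(m)=\tfrac12(y-m)^T(K^\perp+\Sigma)^{-1}(y-m)+\tfrac12\operatorname{tr}(\Sigma^{-1}K^\perp).$$

With $\alpha=(K+\Sigma)^{-1}y$, the means of $M$ and $R$ are $K^\parallel\alpha$ and $K^\perp\alpha$. On a query set they extend to $K^\parallel_{AH}\alpha$ and $K^\perp_{AH}\alpha$, which proves Theorem 3(3). Also, $\Phi(m)+\log\mathbb Ee^{-V(m+\Gamma^\perp)}$ equals the right side of (7) for every $m$. This proves (7).

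### D.2 Attainment

Taking $v=0$ in (6) shows that $0\le\Phi(m)\le C(1+\|m\|^2)$, and hence $\|v(m)\|\le C(1+\|m\|)$. Uniqueness then makes $v$ and $\Phi$ continuous, so $q$ is bounded and continuous.

Let $\lambda(m)$ be the projection of $(K^\perp)^\dagger v(m)$ onto a large centered ball, and put

$$f_*(m,f)=q(m)\exp\{\lambda(m)^T(f-m)-\tfrac12\lambda(m)^TK^\perp\lambda(m)\}.$$

A Gaussian change of measure gives

$$\mathcal J\big(f_*(\Gamma^\parallel,\Gamma),V(\Gamma)\big)=\mathbb E\,q\big\{\log q+\tfrac12\lambda^TK^\perp\lambda+V(\Gamma^\parallel+K^\perp\lambda+\Gamma^\perp)\big\},$$

where $q$ and $\lambda$ are evaluated at $\Gamma^\parallel$. By dominated convergence, this tends to $J_C$ as the ball grows.

Fix $\epsilon>0$. Choose the ball, and then $\eta$ in Lemma 12, so that

$$\mathcal J\big(f_*(\Gamma^\parallel,\widetilde\Gamma),V(\Gamma)\big)<J_C+\epsilon.$$

Lemma 9 permits the second choice because $f_*(m,f)\le C'e^{C'\|f-m\|}$ for a constant $C'$ depending on the ball.

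Now take any $\rho>0$, however small, and use the final weight

$$g_B(m,f)=\min\big\{B,\ f_*(m,f)\,e^{-\lambda(m)^T\Lambda_\rho\lambda(m)/2}\big\}.$$

Since $\mathbb Ee^{\lambda^TE}=e^{\lambda^T\Lambda_\rho\lambda/2}$, its smoothing $\bar g_B$ increases to $f_*$ as $B\to\infty$. For a large fixed $B$, (15) and Lemma 9 give circuits with $\limsup G_N\le J_C+\epsilon$. Their log size is at most $2C_\eta c(\rho)N+O(\log N)$.

Both $\epsilon$ and the coefficient of $N$ can be made arbitrarily small. A diagonal sequence, combined with part 1, proves Theorem 3(2). □

### D.3 Proof of Theorem 4

**A positive gap.** The Gibbs formula gives $\Phi(m)\ge-\log\mathbb Ee^{-V(m+\Gamma^\perp)}$. Equality requires the tilt of $\mathcal N(0,K^\perp)$ by $e^{-V(m+\cdot)}$ to be a translate of that Gaussian. Then $V(m+\cdot)$ is affine on $\operatorname{range}K^\perp$, and hence constant there because it is nonnegative.

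If $\Delta=0$, this holds for almost every $m$ under $\mathcal N(0,K^\parallel)$. By continuity it holds at $m=0$, contrary to the hypothesis.

**KL tolerances.** Use Lemma 12 with $g(m,f)=e^{-V(f)}$. By Lemma 9, the circuit objectives converge to $\mathcal J(\bar g(\Gamma^\parallel,\widetilde\Gamma),V(\Gamma))$. This tends to $-\log Z$ as $\rho\to\infty$ and then $\eta\to0$. Every fixed positive tolerance is thus attained with log size $O(N)$.

If $\epsilon<\Delta$, a subsequence with $\log S_{\min}=o(N)$ would contradict Theorem 3(1). If $\epsilon>\Delta$, Theorem 3(2) gives $\log S_{\min}=o(N)$.

**Total variation.** Pinsker's inequality gives the upper bound. For the lower bound, note that the posterior law of $(M_N,R_N)$ converges to $\nu_\infty=Z^{-1}e^{-V(m+r)}\gamma_H$. Its objective is $-\log Z<J_C$. By (16) and closedness, $d_0=d_{\rm BL}(\nu_\infty,\mathcal K_H)>0$.

Take $\delta$ from Proposition 11 at accuracy $d_0/2$. Suppose that, along a subsequence, circuits $Q$ of size $e^{o(N)}$ have total-variation error at most $\epsilon<d_0/8$. By Lemma 10, $Q=\sum_{j\le L}\pi_jQ_j$ with $\log L=o(N)$, where each $Q_j$ is a $\delta$-split product.

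Let $q_{jk}$ be the density of the $k$th factor of $Q_j$ relative to the prior. Set it to infinity on a prior-null set carrying any singular part. Define the product event $E_j=\{\max_kq_{jk}\le NL\}$. Markov's inequality gives $U_N(\bigcup_jE_j^c)\le3/(\delta N)$. Since $P_N\le U_N/Z_N$,

$$\sum_j\pi_jQ_j(E_j^c)\le Q\Big(\bigcup_jE_j^c\Big)\le\epsilon+o(1).$$

Restrict each $Q_j$ to $E_j$, discard those with $Q_j(E_j)<1/N$, and renormalize the mixture. This moves $Q$ by at most $\epsilon+o(1)$ in total variation. Each remaining component is $\delta$-split and has density at most $N(NL)^{3/\delta}$, so its prior KL is $o(N)$. Proposition 11 now gives $d_0\le4\epsilon+d_0/2+o(1)$, a contradiction. □

## E A LINEAR-SIZE CIRCUIT FOR ONE HIDDEN LAYER

Every neuron needs a leaf, so the size is $\Omega(N)$.

For the upper bound, let $z_i=(a_ix_i^1(h))_{h\in H}$ and fix $0<\eta<1$. Partition a neuron's weight space into finitely many rectangles, symmetrically under $a_i\mapsto-a_i$, so that $\|z_i-\mathbb E[z_i\mid\text{cell}]\|_2\le\eta$. Refining symmetric grids achieves this by martingale convergence. The use of rectangular cells follows Anonymous (2027).

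Place the neurons at the leaves of a binary tree of height $\lceil\log_2N\rceil$. Unused leaves contribute zero. Let $S_v$ be the sum of the $z_i$ below a node $v$. At a leaf, let $\widehat S_v=\mathbb E[z_i\mid\text{cell}]$. At height $k\ge1$, form $\widehat S_v$ in three steps:

1. Add the estimates of the two children.
2. Clip each coordinate at $\pm2^{k/2}k^2/\eta$.
3. Round toward zero to a multiple of $2^{k/2}\eta/k^2$.

Every error $\widehat S_v-S_v$ is odd in the readout weights. The errors of two children are therefore centered and independent, so their second moments add. Since $\mathbb E\|S_v\|^4\le C4^k$, clipping $S_v$ itself moves it by at most $C2^{k/2}\eta/k^2$ in $L^2$. Clipping is also 1-Lipschitz. Writing $e_k$ for the maximum of $2^{-k/2}\|\widehat S_v-S_v\|_2$ over nodes at height $k$, we obtain

$$e_0\le\eta,\qquad e_k\le e_{k-1}+C\eta/k^2.$$

Hence $\widehat F=N^{-1/2}\widehat S_{\rm root}$ satisfies $\|\widehat F-F_N(H)\|_2\le C\eta$ at every width.

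Let $Q\propto e^{-V(\widehat F)}U_N$. Along any sequence with $N\to\infty$ and $\eta\to0$, Lemma 9 gives $D_{\rm KL}(Q\|P_N)\to0$. Some fixed $\eta$ therefore achieves tolerance $\epsilon$ for all large $N$.

It remains to write $Q$ as a circuit. The state of a leaf is its cell, and the state of a higher node is $\widehat S_v$. For each node and each state of positive probability, represent the prior below that node conditioned on the state. At a leaf, this is a product of scalar laws. At a higher node, it is a mixture of products over the pairs of child states that produce the given state. A final sum node reweights the root states.

At height $k$ there are at most $2N/2^k$ nodes, each with at most $C_\eta(1+k)^{4s}$ states. The total size is at most

$$C_\eta N\sum_{k\ge0}2^{-k}(1+k)^{8s}=O(N).$$

This proves Theorem 1. □

## F SIGNED MIXTURES OF TRANSLATED PRIORS

Put $g_N=e^{-V_N/2}\in(0,1]$. Convexity and quadratic growth imply $\|\nabla V(f)\|\le C(1+\|f\|)$. Appendix A gives $\|\nabla_\theta F_N(h)\|\le C\beta^D(1+N^{-1/2}\|a\|)$. Hence $\mathbb E\|\nabla g_N\|^2\le C$ uniformly in width.

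Let $g_{N,j}$ be the degree-$j$ Hermite component of $g_N$. Then

$$\|O_tg_N-g_N\|_2^2=\sum_j(1-e^{-tj})^2\|g_{N,j}\|_2^2\le t\,\mathbb E\|\nabla g_N\|^2\le Ct.$$

Also $0<O_tg_N\le1$. By Lemma 9, $\mathcal J((O_tg_N)^2,V_N)\to-\log Z$ along every sequence with $N\to\infty$ and $t\to0$. We can therefore fix $t>0$ such that the limit superior in $N$ is at most $-\log Z+\epsilon/3$.

Let $p_{N,k}=\sum_{j\le k}e^{-tj}g_{N,j}$. Hypercontractivity at time $t/2$ gives

$$\|O_tg_N-p_{N,k}\|_{1+e^t}\le\Big\|\sum_{j>k}e^{-tj/2}g_{N,j}\Big\|_2\le e^{-tk/2}.$$

The exponent $1+e^t$ exceeds two, and $\mathbb E(O_tg_N)^2\ge(\mathbb Eg_N)^2$ is bounded away from zero. Apply Lemma 9 along subsequences on which $(O_tg_N,V_N)$ converges in law. It shows that the objectives of $p_{N,k}^2$ and $(O_tg_N)^2$ differ by $o(1)$ as $N,k\to\infty$. Thus some fixed $k$ satisfies

$$\limsup_N\mathcal J(p_{N,k}^2,V_N)\le-\log Z+2\epsilon/3.$$

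At each fixed width, replace every coordinate $\theta_e$ in $p_{N,k}$ by $(e^{u\theta_e}-1)/u$. As $u\to0$, the result converges to $p_{N,k}$ in every $L^q(U_N)$ with $q<\infty$. For large $N$ and sufficiently small $u$, its normalized square is therefore the prior density ratio of a law with posterior KL at most $\epsilon$.

This square is a real linear combination of the functions $e^{u\langle\alpha,\theta\rangle}$ over multi-indices with $|\alpha|\le2k$. Each such function times $U_N$ is a multiple of $\mathcal N(u\alpha,I_n)$. There are at most $(n+1)^{2k}\le N^{C_\epsilon}$ terms, which proves Theorem 5. □
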